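# How often can the worst stress change? Switching bounds for worst-case optimal portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst-case portfolio problem of Korn and Müller, an investor with power utility trades in a Black–Scholes market and faces $n$ stresses. Each stress hurts the Merton portfolio and occurs at most once, and neither the times nor the order are known. Their verification theorem for two stresses assembles the optimal strategy from time intervals on which the same stresses are the worst ones to occur next. We study how often this set can switch before the first stress occurs. If all stresses are multiples of one vector, it never switches. In every market the number of switches is at most $2^{O(4^n)}$, whatever the horizon and the coefficients. Our main result is that it can be as large as $2^{n^2/60-O(n)}$, which outgrows every power of the number $n!$ of possible orders. The example has $n$ stocks and a purpose-built covariance matrix, whose condition number we do not control. Each stress lowers a single stock by the same percentage, and it is the ranking of two fixed stresses that reverses so often. With $n$ almost uncorrelated stocks we still obtain $2^{n-1}-1$ switches.

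**Keywords** Optimal portfolios · Stress scenarios · Worst-case approach · Switching times · Parametric optimization

**JEL classification** C61 · G11 · G32

## 1 Introduction

A stress test confronts a bank or an insurer with a list of market shocks. Korn and Müller [9] build such a list into the investment problem itself. Every stress may occur once, nothing is assumed about times or order, and the investor maximizes the worst expected utility. At each moment some of the outstanding stresses are the worst ones to occur next. They determine the form of the optimal portfolio.

This set can change before any stress has occurred, only because the horizon comes closer. We call such a change a *switch*. The verification theorem [9, Theorem 3], which treats two stresses, presupposes a finite partition of the investment period, with one system of Lagrange multipliers and differential equations on each piece. The numerical examples in [9] have zero, one or two switches, and [9, Remark 7] extends the underlying recursion to $n$ stresses. It is left open whether a finite partition always exists and how large it has to be. One might hope that its size is polynomial in the number $2^n$ of sets of stresses, or at least in the number $n!$ of their orders. We show that a finite partition always exists, but that both hopes fail.

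The worst-case approach goes back to Korn and Wilmott [11]. Korn and Steffensen [10] treat repeated crashes of one type by HJB systems, Seifried [17] gives a martingale approach, and Korn and Leoff [8] solve the problem with several assets and one crash. In these models there is no choice of the next stress, so the question does not arise. Extensions to default risk and ambiguity are in [13], and random coefficients are studied in [4]. We are not aware of earlier bounds on the number of switches.

The closest lower bounds come from parametric optimization. The solution paths of linear programs [15], support vector machines [6] and the Lasso [12] can have exponentially many pieces. There the data move along a line, so the pattern of active constraints and signs never returns, and the count is at most singly exponential. Our first example transfers the doubling mechanism of such constructions to the stress problem. To get beyond $2^n$, the same sets have to recur, and for this we use the recursion over the outstanding stresses. In this respect our main example is related to the superpolynomial bounds for parametric shortest paths [3, 14].

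That example uses two known ideas. Composition multiplies the number of oscillations of a function, see Telgarsky [18]. Further, a polygon with exponentially many vertices can be described by few inequalities in a higher dimension, see Ben-Tal and Nemirovski [2]. We use the version for the parabola that comes from Yarotsky [19] and Beach, Hildebrand and Huchette [1]. Concerning upper bounds, the non-accumulation of switches is a known theme for differential variational systems [16]. Our bound has to be uniform in the market and rests on Khovanskii's theory [7].

Throughout, the coefficients are constant, the utility is a power function, strategies are bounded, and every stress causes a loss to the Merton portfolio. In this setting we prove that

- for stresses that are multiples of one vector, in particular for a single stock, the largest stress is always the worst one to occur first (Theorem 1),
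- every market has at most $2^{O(4^n)}$ switches (Theorem 2), so that for two stresses the conditions of the verification theorem can always be met (Corollary 1),
- there are markets with $n$ almost uncorrelated stocks and at least $2^{n-1}-1$ switches (Proposition 2),
- there are markets with $n$ suitably correlated stocks in which the ranking of two fixed stresses reverses $2^{n^2/60-O(n)}$ times, and the optimal hedge turns by almost a right angle each time (Theorem 3).

Section 2 sets up the recursion. Section 3 treats proportional stresses, and Sect. 4 contains the upper bound. In Sect. 5 we give the first example and show how to embed an auxiliary control problem into a market. The main example follows in Sect. 6.

## 2 Worst-case portfolio optimization with $n$ stresses

**Market and stresses.** We fix a horizon $T>0$ and a filtered probability space which satisfies the usual conditions and carries a $d$-dimensional Brownian motion $W$. There is a money market account with rate $r$, and there are $d$ stocks with constant drift $b$ and invertible volatility matrix $\sigma$. The utility function is $U(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, $\gamma\ne1$. With $\Sigma=\sigma\sigma^\top$, the Merton portfolio is $\pi^*=\gamma^{-1}\Sigma^{-1}(b-r\mathbf 1)$.

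Let $N=\{1,\dots,n\}$. The stresses are vectors $z_j\in[0,1)^d$ which, as in [9], satisfy
$$\pi^*\cdot z_j>0,\qquad j\in N. \tag{1}$$
Stress $j$ occurs at a stopping time $\xi_j$ with values in $[0,T]\cup\{\infty\}$ and multiplies the price of stock $i$ by $1-z_{j,i}$. No two stresses occur at the same finite time. We write $S\setminus j$ for $S\setminus\{j\}$, and $\mathbf 1_S$ for the indicator vector of a set $S$.

**Definition 1** A *strategy* is a family $(\pi_S)_{S\subseteq N}$ of bounded predictable $\mathbb R^d$-valued processes with càdlàg paths such that $\pi_S\cdot z_j<1$ for $j\in S$. The fractions of wealth held at time $t$ are $\pi(t)=\pi_{S(t)}(t)$, where $S(t)=\{j:\xi_j\ge t\}$.

Boundedness is our only addition to [9, Definition 2]. It makes the stochastic exponentials below martingales. For the wealth process $X^\pi$ with initial value $x>0$, the problem is
$$\sup_{\pi}\ \inf_{\xi_1,\dots,\xi_n}\ \mathbb E\,U(X^\pi(T)). \tag{2}$$
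Put
$$c(\pi)=\tfrac\gamma2(\pi-\pi^*)^\top\Sigma(\pi-\pi^*),\qquad h_j(\pi)=-\log(1-\pi\cdot z_j),\qquad \phi^*=r+c(0).$$
Solving the wealth equation gives the usual decomposition
$$U(X^\pi(T))=U\big(x\exp(\phi^*T-C)\big)\,\mathcal E_T,\qquad C=\int_0^Tc(\pi(t))\,dt+\sum_{\xi_j\le T}h_j(\pi(\xi_j)), \tag{3}$$
where $\mathcal E$ is the stochastic exponential of $(1-\gamma)\int\pi^\top\sigma\,dW$. We call $C$ the *cost*.

**The local hedging problem.** For $S\subseteq N$ and $e\in\mathbb R^S$ let
$$Q_S(e)=\min\{c(\pi):\ \pi\cdot z_j\le e_j\text{ for all }j\in S\}. \tag{4}$$
A large short position in all stocks is feasible, so there is a unique minimizer $\Pi_S(e)$. If $I\subseteq S$ indexes linearly independent stresses, we collect them in a matrix $Z_I$ and put
$$\lambda^I(e)=\gamma\,(Z_I^\top\Sigma^{-1}Z_I)^{-1}(Z_I^\top\pi^*-e_I),\qquad \Pi^I(e)=\pi^*-\gamma^{-1}\Sigma^{-1}Z_I\lambda^I(e), \tag{5}$$
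with $\Pi^\emptyset=\pi^*$. The affine functions $\lambda^I_j(e)$ for $j\in I$, and $e_j-z_j\cdot\Pi^I(e)$ for $j\in S\setminus I$, are called the *test functions* of $S$. There are at most $|S|2^{|S|}$ of them.

By the Karush–Kuhn–Tucker conditions, $\Pi_S(e)=\Pi^I(e)$ whenever the test functions belonging to $I$ are non-negative at $e$. By Carathéodory's theorem, some $I$ has this property. Hence $\Pi_S$ is continuous and piecewise affine, and the multipliers can be chosen locally bounded. Moreover, the signs of the test functions at $e$ determine which constraints in (4) are binding, and they determine a quadratic polynomial that represents $Q_S(e)$.

**Monotone recursions.** We measure time by the remaining horizon $\tau=T-t$. Several models below lead to systems of the form
$$L_\emptyset=0,\qquad L_S'(\tau)=H_S(u_S(\tau)),\quad L_S(0)=0,\qquad u_S=(L_S-L_{S\setminus j})_{j\in S}. \tag{6}$$

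**Lemma 1** (Monotone recursions) *For $S\neq\emptyset$, let $H_S:\mathbb R^S\to[0,\infty)$ be locally Lipschitz and non-increasing in each argument.*

1. *System (6) has a unique solution on $[0,\infty)$, and each $L_S$ is non-decreasing.*
2. *If $H_S(0)>0$, then $L_S'(\tau)>0$ for all $\tau$.*
3. *If a sequence of such families $(H_S)$ converges pointwise to such a family, then the solutions converge locally uniformly.*

*Proof* We use induction on $|S|$. Local existence and uniqueness are standard, and $0\le L_S'\le H_S((-L_{S\setminus j})_j)$ excludes an explosion.

Suppose that $L_S'(\tau_0)=0$. By monotonicity, the constant $L_S(\tau_0)$ solves the differential equation on $[0,\tau_0]$. Uniqueness then gives $H_S(0)=L_S'(0)=0$. This proves the second claim.

Monotone functions that converge pointwise to a continuous function converge locally uniformly. So the third claim follows from the continuous dependence of solutions on the right-hand side. □

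We also record a comparison formula. Let $F(\tau,y)$ be continuous and locally Lipschitz in $y$, let $y'=F(\tau,y)$, and let $w$ be continuously differentiable. Then $F(\tau,w)-F(\tau,y)=k(\tau)(w-y)$ for a locally bounded measurable function $k$, and almost everywhere
$$\Big(e^{-\int k}\,(w-y)\Big)'=e^{-\int k}\,\big(w'-F(\tau,w)\big). \tag{7}$$

**The optimal strategy.** For a given market, let $L_S$ solve (6) with $H_S(u)=Q_S((1-\exp(-u_j))_j)$. Put $Y_S=\exp(L_S)$ and $e_S=(1-Y_{S\setminus j}/Y_S)_{j\in S}$. Then
$$Y_S'=F_S(\tau,Y_S),\qquad F_S(\tau,y)=y\,Q_S\big((1-Y_{S\setminus j}(\tau)/y)_{j\in S}\big),\quad y>0. \tag{8}$$
We define $\bar\pi_S(t)=\Pi_S(e_S(T-t))$. By (1) and Lemma 1 we have $L_S'>0$ for $S\ne\emptyset$, so at least one constraint is always binding.

The number $1-1/Y_S$ is the relative worst-case loss of [9], and $\bar\pi$ is their minimum constant portfolio process. Its optimality is [9, Theorem 2 and Remark 7]. We include a proof because general $n$ is only sketched there, and because we want our switches to be shared by every optimal strategy.

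**Proposition 1** (Optimality and uniqueness) *The strategy $\bar\pi$ solves (2), with value $v=U(x\exp(\phi^*T-L_N(T)))$. Every optimal strategy satisfies $\pi_N=\bar\pi_N$ on $[0,T)$ almost surely.*

*Proof* We give the proof in three steps.

(i) Under $\bar\pi$, the sum of the accumulated cost and $L_S(T-t)$, with $S$ the set of outstanding stresses, is constant between stresses. It does not increase at a stress. Hence $C\le L_N(T)$, and (3) shows that $\bar\pi$ guarantees $v$.

(ii) Let $\pi$ be any strategy, and put $g_R(t)=c(\pi_R(t))-L_R'(T-t)$. Suppose that $S$ is outstanding after a deterministic time $s<T$. Divide $[s,T]$ into $\nu$ equal intervals, and let the market act as follows at the interior grid points. If $R$ is outstanding and $h_j(\pi_R(t))>u_{R,j}(T-t)$ for some $j\in R$, it triggers the smallest such $j$. Otherwise it waits, and in this case $g_R(t)\ge0$ by (4).

The cost incurred after $s$ is at least $L_S(T-s)+\int_s^Tg_{S(t)}(t)\,dt$. All but at most $n+1$ of the intervals begin with a grid point at which the market waits. Hence this cost is at least $L_S(T-s)-\epsilon_\nu$, where
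$$\epsilon_\nu=\frac{(n+1)T}{\nu}\max_R\|g_R\|_\infty+\sum_R\int_s^T|g_R(t)-g_R(\lfloor t\rfloor)|\,dt$$
and $\lfloor t\rfloor$ is the last grid point not after $t$. The $g_R$ are bounded and càdlàg, so $\epsilon_\nu\to0$ boundedly. The variables $\mathcal E_T$ have mean one and are bounded in $L^2$, uniformly in $\nu$. Taking $s=0$ and $S=N$ in (3) shows that $\pi$ guarantees at most $v$.

(iii) Let $\pi$ be optimal and put $\Delta=\pi_N-\bar\pi_N$. With $\mathcal E$ formed from $\pi_N$, define
$$D_s=\mathcal E_s\exp\Big(-(1-\gamma)\int_0^sg_N(t)\,dt\Big),\qquad y(s)=\frac{\mathbb E D_s-1}{1-\gamma}.$$
Then $y(0)=0$ and $y'(s)=-\mathbb E[D_sg_N(s)]$ almost everywhere. The scenario without stresses gives $y(T)\ge0$.

Let $j$ be binding for $\bar\pi_N(s)$. Let the market trigger $j$ at $s$ and continue as in (ii). As $\nu\to\infty$, optimality of $\pi$ yields
$$\mathbb E\Big[D_s\,U\Big(1-\frac{\Delta(s)\cdot z_j}{1-\bar\pi_N(s)\cdot z_j}\Big)\Big]\ge U(1).$$
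Since $U(\rho)\le U(1)+\rho-1$, we get $\mathbb E[D_s\Delta(s)\cdot z_j]\le(1-\bar\pi_N(s)\cdot z_j)\,y(s)$.

The multipliers $\lambda_j\geq 0$ of (4) vanish for non-binding $j$, and $g_N=-\sum_j\lambda_jz_j\cdot\Delta+\frac\gamma2\Delta^\top\Sigma\Delta$. Therefore
$$y'(s)\le k(s)\,y(s)-\tfrac\gamma2\,\mathbb E[D_s\Delta(s)^\top\Sigma\Delta(s)]$$
for a bounded $k\ge0$. Gronwall's lemma gives $y\le0$. Now $y(T)\ge0$ forces $\Delta=0$ almost everywhere, and right-continuity finishes the proof. □

**Definition 2** The *worst-case set* at time $t$ is
$$\mathcal B(t)=\{j\in N:\ h_j(\bar\pi_N(t))+L_{N\setminus j}(T-t)=L_N(T-t)\}.$$
The *number of switches* is the least $k$ for which there are $0=t_0<\dots<t_{k+1}=T$ such that $\mathcal B$ is constant on each $(t_i,t_{i+1})$. It is infinite if there is no such $k$. We denote by $K(n)$ its supremum over all $d,T,r,b,\sigma,\gamma$ and all $n$ stresses satisfying (1).

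If $j\in\mathcal B(t)$ and $j'\notin\mathcal B(t)$, the investor strictly prefers the occurrence of $j'$ at time $t$ to that of $j$. We call $\pi^*-\bar\pi_N(t)\neq0$ the *hedge*. The correlation of the returns of the hedges at $t$ and $t'$, which is the cosine of their angle with respect to $\Sigma$, is denoted by $\operatorname{corr}(t,t')$. For one stress it always equals one.

## 3 Proportional stresses

For two linearly dependent stresses, [9, Sect. 7] suggests starting with the larger one and changing to the smaller one if required. We show that such a change is never required, for any number of stresses.

**Theorem 1** (The largest stress is the worst) *Let $z_j=a_jz$ with $a_j>0$ for all $j\in N$. For every non-empty $S$ and every $t<T$, the binding constraints of $\bar\pi_S(t)$ are those with $a_j=\max_{k\in S}a_k$. In particular, there is no switch.*

*Proof* (i) Let $c_0=\min\{c(\pi):\pi\cdot z\le0\}>0$. We show by induction on $|S|$ that for $\tau>0$ all $u_{S,j}(\tau)$ are positive and $L_S'(\tau)<c_0$. This is clear for $S=\emptyset$. Whenever $\tau>0$ and $u_{S,j}(\tau)\le0$, we have $u_{S,j}'(\tau)\ge c_0-L'_{S\setminus j}(\tau)>0$. Together with $u_{S,j}(0)=0$, this gives $u_{S,j}>0$ on $(0,\infty)$. The constraints in (4) then allow a positive value of $\pi\cdot z$, and so $L_S'<c_0$.

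(ii) Let $z_i=az_j$ with $0<a<1$. For $R\subseteq N\setminus\{i,j\}$ we write $Ri$, $Rj$ and $Rij$ for the sets obtained by adding these indices. We claim that
$$w_R:=(1-a)Y_{Rij}+aY_{Ri}>Y_{Rj}\qquad\text{for }\tau\in(0,T].$$
We use induction on $|R|$. With all portfolios evaluated at $T-\tau$, consider the convex combination
$$\pi=\big((1-a)Y_{Rij}\,\bar\pi_{Rij}+aY_{Ri}\,\bar\pi_{Ri}\big)/w_R.$$
The constraints on $\bar\pi_S$ read $Y_S\,\bar\pi_S\cdot z_k\le Y_S-Y_{S\setminus k}$. For $k\in R$, the induction hypothesis thus gives
$$w_R\,\pi\cdot z_k\le w_R-w_{R\setminus k}\le w_R-Y_{Rj\setminus k}.$$
Since $az_j=z_i$, we also have
$$w_R\,\pi\cdot z_j\le(1-a)(Y_{Rij}-Y_{Ri})+(Y_{Ri}-Y_R)=w_R-Y_R.$$
So $\pi$ is feasible in the problem that defines $F_{Rj}(\tau,w_R)$. By convexity of $c$,
$$w_R'=(1-a)Y_{Rij}\,c(\bar\pi_{Rij})+aY_{Ri}\,c(\bar\pi_{Ri})\ge w_R\,c(\pi)\ge F_{Rj}(\tau,w_R).$$
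The first inequality is strict where $\bar\pi_{Rij}\ne\bar\pi_{Ri}$. These two continuous functions cannot agree for all remaining horizons in $[0,\tau]$, as $L_{Rij}(\tau)>L_{Ri}(\tau)$ by (i). Since $w_R(0)=Y_{Rj}(0)$, formula (7) proves the claim.

(iii) For $S=Rij$ we conclude that
$$Y_S\,\bar\pi_S\cdot z_i\le a(Y_S-Y_{Ri})=Y_S-w_R<Y_S-Y_{S\setminus i}.$$
Hence $i$ is not binding. Some constraint is binding, and equal stresses have equal constraints by symmetry. □

For a single stock, it therefore suffices to solve $n$ scalar differential equations to obtain the value of (2).

## 4 A uniform bound on the number of switches

We use the following case of Khovanskii's theorem ([7], see also [5, Theorem 3.1]).

> Let $f_1,\dots,f_\rho$ be analytic on a bounded open interval, and let each $f_i'$ be a real polynomial of degree at most $5$ in $f_1,\dots,f_i$. If $f$ is a real polynomial of degree at most $6$ in $f_1,\dots,f_\rho$, then $f$ has at most $6\cdot11^\rho\,2^{\rho(\rho-1)/2}$ simple zeros in this interval.

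If $f$ does not vanish identically, the same bound holds for all its zeros. Indeed, if $f$ has $k$ zeros, then for almost every small $\epsilon>0$ the functions $f-\epsilon$ and $f+\epsilon$ together have at least $2k$ simple zeros.

**Theorem 2** (Uniform bound) *There is an absolute constant $C$ such that $K(n)\le2^{C4^n}$ for all $n$.*

*Proof* Signs take the values $+$, $0$ and $-$. We construct numbers $B_k$, independent of the market, with the following property. If $|S|=k$, then $(0,T)$ can be cut into at most $B_k$ open intervals on each of which, for every $R\subseteq S$, all test functions of $R$ have constant sign along $e_R(\tau)$. Then $K(n)<B_n$, and we can take $B_0=1$.

Let $|S|=k\ge1$. With at most $kB_{k-1}$ intervals we achieve the property for all proper subsets of $S$. Fix one such interval $\mathcal J$. On $\mathcal J$, each $Q_R(e_R)$ with $\emptyset\ne R\subsetneq S$ is given by a fixed quadratic polynomial $P_R$. With $E_R=1/Y_R$ we have
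$$E_R'=-E_R\,P_R\big((1-E_RY_{R\setminus j})_j\big),\qquad Y_R'=Y_R\,P_R\big((1-E_RY_{R\setminus j})_j\big).$$
We order these functions by increasing $|R|$, with $E_R$ before $Y_R$. They are analytic on $\mathcal J$ and satisfy Khovanskii's hypothesis with $\rho\le2^{k+1}$. Call a polynomial of degree at most $6$ in them *tame*. Each tame function can be given constant sign on all pieces by at most $Z_k=2^{O(4^k)}$ cuts.

Now take a test function of $S$, evaluate it at $e_S$, and multiply it by $Y_S>0$. The result is a linear combination of $Y_S$ and the $Y_{S\setminus j}$. It is either tame or a non-zero multiple of $w-Y_S$, where $w$ is a linear combination of the $Y_{S\setminus j}$. In the second case we proceed in two steps.

First, we cut $\mathcal J$ so that $w$ and all the functions
$$w\cdot\psi\big((1-Y_{S\setminus j}/w)_j\big),\qquad \psi\text{ a test function of }S,$$
have constant sign. After multiplying out, these are linear combinations of the $Y_{S\setminus j}$ and hence tame. On a piece with $w\le0$ we have $w-Y_S<0$. On a piece with $w>0$, the function $Q_S$ inside $F_S(\tau,w)$ is given by one quadratic polynomial. Therefore $w\,(w'-F_S(\tau,w))$ agrees there with a tame function.

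Second, we cut each piece with $w>0$ so that this function has constant sign. By (7), the product of $w-Y_S$ and a positive function is then strictly monotone or constant on each new piece. One more cut per piece gives $w-Y_S$ constant sign.

For one test function this produces at most $2(Z_k+1)\big((k2^k+1)Z_k+1\big)$ pieces of $\mathcal J$. We take the common refinement over the at most $k2^k$ test functions. This gives $B_k\le2^{O(4^k)}B_{k-1}$, and the claim follows by summing the exponents. □

**Corollary 1** (The verification theorem always applies) *For $n=2$, the strategy $\bar\pi$ satisfies the hypotheses of [9, Theorem 3] with a partition into at most $K(2)+1$ intervals.*

*Proof* Take the partition of Definition 2. Where $\mathcal B=\{j\}$, the portfolio has the form (5) with $I=\{j\}$ and a non-negative multiplier, as in property (i) of that theorem. Where $\mathcal B=\{1,2\}$ and the stresses are linearly independent, it has the form (5) with $I=\{1,2\}$, as in property (ii). If $\mathcal B=\{1,2\}$ and they are linearly dependent, then $z_1=z_2$ by Theorem 1, and we take $I=\{1\}$.

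The required differential equations follow by differentiating $1-\bar\pi_N(t)\cdot z_j=(Y_{N\setminus j}/Y_N)(T-t)$ for $j\in I$. All conditions extend to the right endpoints by continuity, and $Y_N(0)=1$ is the terminal condition. □

## 5 Small stresses and token games

For the lower bounds we fix arbitrary $T,r,\gamma$ and a stress size $\kappa\in(0,1)$. We take $d=n$ and
$$z_j=\kappa\,\mathbf 1_{\{j\}},\qquad j\in N. \tag{9}$$
This is the setting of [9, Example 1], except that there are $n$ stocks and they may be correlated. We are free to choose $\Sigma$ and $\pi^*$, since $b=r\mathbf 1+\gamma\Sigma\pi^*$.

**Linear models.** A *linear model* consists of a symmetric positive definite $n\times n$ matrix $G$ and a vector $\beta\in(0,\infty)^n$. It defines a recursion (6) by
$$H_S(u)=\max\big\{\lambda\cdot(\beta-u)-\tfrac12\lambda^\top G\lambda:\ \lambda\ge0,\ \lambda_j=0\text{ for }j\notin S\big\}. \tag{10}$$
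Let $\lambda(\tau)$ be the maximizer for $S=N$ along the solution. It is non-zero by Lemma 1. The *slack vector*
$$s(\tau)=u_N(\tau)-\beta+G\lambda(\tau)$$
satisfies $s\ge0$ and $\lambda_js_j=0$ for all $j$.

**Lemma 2** (Realization of a linear model) *Let $(G,\beta)$ be a linear model and let $\tau_0,\dots,\tau_k>0$. Choose $\alpha>0$ such that all $t_i=T-\alpha\tau_i$ are positive. Consider the stresses (9) in the market with*
$$\pi^*=\varepsilon\beta/\kappa,\qquad \Sigma=\kappa^2(\gamma\varepsilon\alpha G)^{-1}.$$
*For all small $\varepsilon>0$ the following holds. If $\lambda_j(\tau_i)>0$, then $j\in\mathcal B(t_i)$ and its multiplier is positive. If $s_j(\tau_i)>0$, then $j\notin\mathcal B(t_i)$. Further, as $\varepsilon\to0$, $\operatorname{corr}(t_i,t_{i'})$ tends to the cosine of the angle between $\lambda(\tau_i)$ and $\lambda(\tau_{i'})$ with respect to $G$.*

*Proof* Let $Z$ be the matrix of all stresses. The dual of (4) is
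$$Q_S(e)=\max\big\{\lambda\cdot(Z^\top\pi^*-e)-\tfrac1{2\gamma}\lambda^\top Z^\top\Sigma^{-1}Z\lambda:\ \lambda\ge0,\ \lambda_j=0\text{ for }j\notin S\big\}. \tag{11}$$
In our market this equals $(\varepsilon/\alpha)H_S(e/\varepsilon)$, with $H_S$ from (10). Hence the rescaled losses $L_S(\alpha\tau)/\varepsilon$ of the market solve (6) with right-hand side
$$H_S\Big(\big((1-\exp(-\varepsilon u_j))/\varepsilon\big)_j\Big).$$
By Lemma 1 they converge to the solution of the linear model.

The maximizer in (10) is continuous in $u$. So the multipliers at $t_i$ tend to $\lambda(\tau_i)/\alpha$, and the slacks of (4), divided by $\varepsilon$, tend to $s(\tau_i)$. Finally, the hedge is a positive multiple of $G$ applied to the multiplier vector, and $\Sigma$ is a positive multiple of $G^{-1}$. This gives the last claim. □

For the stresses (9), the multipliers are unique and continuous in $t$. A positive multiplier and a positive slack therefore both persist on a neighbourhood of $t_i$.

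**A first example.** We write $\Lambda(t)=1-|1-2t|$ for the tent map on $[0,1]$, and $\Lambda^j$ for its iterates.

**Proposition 2** (Almost uncorrelated stocks) *Let $n\ge2$ and $\epsilon_0>0$. There is a market with stresses (9), and with all correlations between different stocks in $(-\epsilon_0,\epsilon_0)$, in which every subset of $N$ containing $1$ is the worst-case set on some open interval. Hence $K(n)\ge2^{n-1}-1$.*

*Proof* We define affine functions of $x\in\mathbb R^n$ by $\zeta_1=1$, $\theta_1=x_1$ and
$$\zeta_j=\pm(1-2\theta_{j-1}),\qquad\theta_j=1+\zeta_j-2x_j\qquad(j\ge2).$$
All coefficients are integers. So the constant term of $\zeta_j$ is odd, and we choose the sign that makes it positive. Note that $\zeta_j$ depends only on $x_1,\dots,x_{j-1}$.

For $\eta>0$ substitute $\lambda_1=x_1$ and $\lambda_j=\eta^jx_j$ for $j\ge2$, and define $(G,\beta)$ by
$$\lambda\cdot\beta-\tfrac12\lambda^\top G\lambda=\sum_{j=1}^n\eta^{j-1}\big(x_j\zeta_j(x)-\tfrac12x_j^2\big).$$
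After rescaling to unit diagonal, the off-diagonal entries of $G$ are $O(\sqrt\eta)$. Thus $G$ is positive definite for small $\eta$, and the correlation matrix of $G^{-1}$ tends to the identity.

For $j\in S$, the optimality condition in (10) takes the form
$$x_j=\Big(\zeta_j(x)-u_1\mathbb 1_{\{j=1\}}+O\big(\eta(|u|+|x|)\big)\Big)^+,$$
and for $S=N$ the slack $s_j$ is positive if the expression in parentheses is negative. By the triangular structure, $x$ stays bounded for bounded $u$ as $\eta\to0$. So $H_S(u)$ tends to $\frac12((1-u_1)^+)^2$ if $1\in S$, and to $0$ otherwise.

By Lemma 1, $u_{N,1}(\tau)\to\tau/(2+\tau)$. In the limit we thus have $x_1=\theta:=2/(2+\tau)$, $x_j=\zeta_j^+$ for $j\ge2$, and $\theta_j=\Lambda^{j-1}(\theta)$. As $\theta$ runs through the odd multiples of $2^{-n}$ in $(0,1)$, the numbers $1-2\Lambda^j(\theta)$, $0\le j\le n-2$, are non-zero and take each of the $2^{n-1}$ sign patterns. Fix a small $\eta$ and apply Lemma 2. □

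**Token games.** For the main example we need control over the whole recursion. The following one-player game provides it.

**Definition 3** A *token game* consists of a finite set $J$ of tokens, a finite set $\mathcal A$ of actions, and a real matrix $A$ with columns indexed by $\mathcal A$. Each action $a$ has a *requirement* $R_a\subseteq J$, at most one *target* $j(a)\in R_a$, a *reward* $w_a\ge0$ and a *friction* $\delta_a>0$. In a state $S\subseteq J$ the admissible rates are
$$C_S=\{\mu\in[0,\infty)^{\mathcal A}:\ A\mu=0,\ \mu_a=0\text{ unless }R_a\subseteq S\},$$
and we assume $C_\emptyset=\{0\}$. The values $V_S$ are defined by $V_S(0)=0$ and
$$V_S'(\tau)=\max_{\mu\in C_S}\Big\{\Gamma_S(\tau,V_S(\tau),\mu)-\tfrac12\sum_a\delta_a\mu_a^2\Big\}. \tag{12}$$
Here $\Gamma_S(\tau,V,\mu)=\sum_a\mu_a\operatorname{gain}(a)$. The *gain* of an action at the trial value $V$ is $w_a-V+V_{S\setminus j(a)}(\tau)$ if it has a target, and $w_a$ otherwise.

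One may think of $\mu_a$ as the intensity at which action $a$ pays its reward and removes its target. System (12) is a recursion as in Lemma 1. In the following proposition, both the tokens and the actions become stresses.

**Proposition 3** (Embedding of a token game) *Let $a_0,a_1$ be two actions with the same requirement and with zero columns in $A$. Let $0<\tau_0<\dots<\tau_k$, and write $a(i)=a_{i\bmod2}$. Suppose that in state $J$ at each time $\tau_i$*

- *the maximizer in (12) is a positive multiple of $\mathbf 1_{\{a(i)\}}$,*
- *the gain of $a(i+1)$ at $V=V_J(\tau_i)$ is negative.*

*Then, for every $\epsilon_0>0$, there is a market with stresses (9), indexed by the disjoint union $N=J\cup\mathcal A$, and there are times $T>t_0>\dots>t_k>0$ with the following properties. Stress $a(i)$ has a positive multiplier at $t_i$, stress $a(i+1)$ is not in $\mathcal B(t_i)$, and $|\operatorname{corr}(t_i,t_{i+1})|<\epsilon_0$ for $i<k$. The entries of $\pi^*$ are positive with sum less than one.*

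*Proof* We take three limits, one after the other.

(i) For $\eta\ge0$, let $P_\eta$ be the $N\times\mathcal A$ matrix whose column $a$ is
$$\mathbf 1_{\{j(a)\}}+\eta\,\mathbf 1_{R_a\cup\{a\}},$$
where the first term is omitted if $a$ has no target. For $S\subseteq N$ let
$$\tilde C_S=\{\mu\ge0:\ A\mu=0,\ \mu_a=0\text{ unless }R_a\cup\{a\}\subseteq S\},$$
and consider (6) with
$$H_S^\eta(u)=\max_{\mu\in\tilde C_S}\Big\{w\cdot\mu-(P_\eta\mu)\cdot u-\tfrac12\sum_a\delta_a\mu_a^2\Big\}.$$
For $\eta=0$ and $S\subseteq J$, the solution at $S\cup\mathcal A$ is $V_S$. As $\eta\to0$ the solutions converge by Lemma 1, and so do the unique maximizers.

Write $u^i$ and $\mu^i$ for the vector $u_N$ and the maximizer at $\tau_i$. We can fix $\eta>0$ so small that
$$\mu^i_{a(i)}>0,\qquad (P_\eta\mathbf 1_{\{a(i+1)\}})\cdot u^i>w_{a(i+1)} \tag{13}$$
for all $i$. We also require that the cosine between $\mu^i$ and $\mu^{i+1}$, with respect to $\sum_a\delta_a\mu_a^2$, is less than $\epsilon_0$ in absolute value.

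(ii) For $\lambda\in\mathbb R^N$ put $\mu=(\lambda_a/\eta)_{a\in\mathcal A}$ and $p(\lambda)=|A\mu|^2+|\lambda-P_\eta\mu|^2$. For $M\ge1$ define
$$\lambda^\top G\lambda=\sum_a\delta_a\mu_a^2+M\,p(\lambda),\qquad \lambda\cdot\beta=w\cdot\mu+\frac1M\sum_{j\in N}\lambda_j.$$
This is a linear model. Since $\eta>0$, the non-negative vectors $\lambda$ that are supported in $S$ and satisfy $p(\lambda)=0$ form exactly the set $P_\eta\tilde C_S$.

Let $M\to\infty$, and let the argument of (10) converge to $u$. The maximizers stay bounded because $G$ increases with $M$. The maximum is non-negative, so $Mp(\lambda)$ stays bounded as well, and every cluster point lies in $P_\eta\tilde C_S$. On the other hand, the image under $P_\eta$ of the maximizer for $H_S^\eta(u)$ is admissible for every $M$ and has $p=0$. It follows that the maximum tends to $H^\eta_S(u)$, that the maximizers tend to this image, and that $Mp(\lambda)\to0$.

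By Lemma 1, we thus have $u_N(\tau_i)\to u^i$ and $\lambda(\tau_i)\to P_\eta\mu^i$. The cosines with respect to $G$ tend to those in (i).

Write $a=a(i)$ and $a'=a(i+1)$. For large $M$, the first inequality in (13) makes $\lambda(\tau_i)$ positive on $R_a\cup\{a\}$. So $s(\tau_i)$ vanishes on $R_a=R_{a'}$. The vector $\lambda'=P_\eta\mathbf 1_{\{a'\}}$ is supported on $R_{a'}\cup\{a'\}$ and satisfies $p(\lambda')=0$. Hence, at $\tau_i$,
$$\eta\,s_{a'}=\lambda'\cdot s=\lambda'\cdot u_N-w_{a'}-\frac1M\sum_j\lambda'_j+\delta_{a'}\frac{\lambda_{a'}}\eta.$$
The last term is non-negative. By the second inequality in (13), $s_{a'}(\tau_i)>0$ for large $M$.

(iii) Fix such an $M$ and apply Lemma 2 with a small $\varepsilon$. □

## 6 A market with superexponentially many switches

**Interpolants of the parabola.** For $i\ge0$ and $x,y\ge0$ put
$$I_i=\sum_{j=1}^i4^{-j}\Lambda^j,\qquad f_i(x,y)=(x+y)\,I_i\Big(\frac x{x+y}\Big),\qquad f_i(0,0)=0.$$
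The first two parts of the next lemma are known from [19] and [1].

**Lemma 3** (Interpolants)

1. *$I_i$ is the piecewise linear interpolant of $t(1-t)$ on the grid $2^{-i}\mathbb Z\cap[0,1]$.*
2. *If $0\le g_0\le\nu$ and $0\le g_j\le2\min\{g_{j-1},\nu-g_{j-1}\}$ for $1\le j\le i$, then $\sum_{j=1}^i4^{-j}g_j\le f_i(g_0,\nu-g_0)$.*
3. *For non-negative arguments, $f_i(x+x',y+y')\le f_i(x,y)+x'+y'$.*

*Proof* With $\Lambda=\Lambda(t)$ we have $4I_i(t)=\Lambda+I_{i-1}(\Lambda)$ and $4t(1-t)=\Lambda+\Lambda(1-\Lambda)$. This gives the first part by induction.

For the second part we may assume $\nu=1$. The slopes of $I_{i-1}$ are at least $-1$, so $g+I_{i-1}(g)$ is non-decreasing in $g$. By induction, the sum is at most $\frac14(g_1+I_{i-1}(g_1))$. Since $g_1\le\Lambda(g_0)$, this is at most $I_i(g_0)$.

If $x/(x+y)$ lies in a grid cell $[t_0,t_1]$, then $f_i(x,y)=(1-t_0)(1-t_1)x+t_0t_1y$. Both coefficients lie in $[0,1]$, which gives the third part. □

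**The game.** Fix integers $\ell,m\ge1$. The tokens come in pairs $D_k=\{p_k,q_k\}$, $1\le k\le\ell+1$, and we put $D_0=\emptyset$. Define weights by
$$\omega_1=\tfrac12,\qquad\omega_{k+1}=\tfrac12\,4^{-m}\omega_k.$$
Their sum is less than one. The actions are listed below, and we denote an action and its rate by the same letter.

| Action | Requirement | Target | Reward |
|---|---|---|---|
| clock | $\{p_1\}$ | $p_1$ | $1$ |
| $x_k$, $1\le k\le\ell+1$ | $D_k\cup D_{k-1}$ | $q_k$ | $6$ |
| $y_k$, $1\le k\le\ell+1$ | $D_k\cup D_{k-1}$ | $p_k$ | $6+\omega_k$ |
| $\hat y_k$, $1\le k\le\ell$ | $D_k\cup D_{k-1}\cup\{p_{k+1}\}$ | $p_k$ | $6+\omega_k$ |
| $g_i$, $1\le i\le m$ | $\emptyset$ | none | $4^{-i}$ |
| $2m$ slack actions | $\emptyset$ | none | $0$ |

The clock has friction $\frac12$, and all other actions have friction $\delta>0$. We say that $x_k,y_k,\hat y_k$ form *level* $k$, with $\hat y_{\ell+1}=0$. Using the abbreviations
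$$g_0=\sum_{k\le\ell}\omega_kx_k,\qquad\nu=\sum_{k\le\ell}\omega_k(x_k+y_k+\hat y_k),$$
we impose the side conditions
$$g_i\le2g_{i-1},\quad g_i\le2(\nu-g_{i-1})\quad(1\le i\le m),\qquad4^{-m}g_m=\sum_{k\le\ell}\omega_k\hat y_k. \tag{14}$$
The slack actions turn these into equations $A\mu=0$. If $\nu=0$, all $g_i$ and all slack rates vanish, so $C_\emptyset=\{0\}$. The two actions of level $\ell+1$ do not appear in (14). Counting gives
$$|J|+|\mathcal A|=5\ell+3m+5.$$

The idea is as follows. A level needs the pair below it, so the levels are best played from the top down. Each leaves one token of its pair behind. If $p_{k+1}$ is left, level $k$ is paid according to $I_m$, and otherwise according to $I_{m-1}$. The difference between the two optimal payments rises and falls $2^m$ times as a function of the corresponding difference one level below. All levels share the same $3m$ auxiliary actions. Thus $\ell$ and $m$ enter the size of the game through a sum, and the exponent of the number of oscillations through a product.

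**The frictionless limit.** A state $S$ is *regular of height $k$* if it contains $D_1,\dots,D_k$ and none of the sets $D_{k+1},\dots,D_{\ell+1}$ as a subset. Its *type* is $\iota=1$ if $p_{k+1}\in S$, and $\iota=0$ otherwise. The full state $J$ has height $\ell+1$ and type $0$. From a regular state of height $k\ge1$, the action $x_k$ leads to height $k-1$ and type $1$. The actions $y_k$ and $\hat y_k$ lead to height $k-1$ and type $0$.

Put $i(k,\iota)=m-1+\iota$ for $k\le\ell$, and $i(\ell+1,0)=0$. We define functions of $\tau$ by $v_0^0=0$, $v_0^1=\tau/(1+\tau)$ and
$$v_k^\iota=\max_{t\in[0,1]}\Big\{6+\omega_kI_{i(k,\iota)}(t)+t\,v^1_{k-1}+(1-t)(\omega_k+v^0_{k-1})\Big\}. \tag{15}$$
They are continuous and non-decreasing, and $v_k^\iota\ge6k$.

**Lemma 4** (Limit values) *Let $S$ be regular of height $k$ and type $\iota$.*

1. *If $k\ge1$, $V\ge6k-1$ and $\mu\in C_S$, then*
$$\Gamma_S(\tau,V,\mu)\le x_k\operatorname{gain}(x_k)+(y_k+\hat y_k)\operatorname{gain}(y_k)+\omega_kf_{i(k,\iota)}(x_k,y_k+\hat y_k). \tag{16}$$
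2. *We have $V_S\le v_k^\iota$, and $V_S(\tau)\to v_k^\iota(\tau)$ as $\delta\to0$ for every $\tau>0$.*

*Proof* We use the following barrier argument. Let $V\ge0$ be a constant with $\Gamma_S(\tau,V,\mu)\le0$ for all $\mu\in C_S$ and all $\tau\le\tau_1$. Then $V$ solves the differential equation in (12) on $[0,\tau_1]$, and hence $V_S(\tau_1)\le V$.

(i) We first bound the values of all states, regular or not. Call level $k$ *open* in $S$ if $D_k\cup D_{k-1}\subseteq S$. We claim that
$$V_S\le\bar V_S:=\mathbb 1_{\{p_1\in S\}}+\sum_{k\text{ open in }S}(6+2\omega_k).$$
Assume this for smaller states and take $V=\bar V_S$. The clock, if available, has gain at most $0$. Each available action of level $k$ has gain at most $-\omega_k$. By Lemma 3, the actions $g_i$ together contribute at most $\nu$. So $\Gamma_S\le0$, and the claim follows. In particular, a state with $k$ open levels has value at most $6k+3$.

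(ii) We prove (16). The open levels of $S$ are $1,\dots,k$. Call the clock and the actions of the levels below $k$ *early*, and let $E$ be their total rate.

An action of level $k'<k$ closes the levels $k'$ and $k'+1$. By (i), its gain is at most $7-V+6(k-2)+3\le-1$. The clock closes level $1$, so its gain is at most $1-V+6(k-1)+3\le-1$. The early actions thus contribute at most $-E$ to $\Gamma_S$. It remains to show that
$$\sum_{i=1}^m4^{-i}g_i\le\omega_kf_{i(k,\iota)}(x_k,y_k+\hat y_k)+E.$$
All weights are at most $\frac12$, so the early actions add at most $E/2$ to $\nu$. We distinguish three cases.

- If $k\le\ell$ and $\iota=1$, the inequality follows from parts 2 and 3 of Lemma 3 with $i=m$.
- If $k\le\ell$ and $\iota=0$, we apply them with $i=m-1$. In addition $\hat y_k=0$, so (14) gives $4^{-m}g_m\le E/2$.
- If $k=\ell+1$, the left-hand side is at most $\nu\le E/2$.

(iii) We prove the second part by induction on $k$. In height $0$ and type $0$ we have $C_S=\{0\}$ and $V_S=0$. In height $0$ and type $1$ only the clock can be used. Then $V_S'=((1-V_S)^+)^2$, so that $V_S=\tau/(1+\tau)$.

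Let $k\ge1$, fix $\tau_1>0$ and put $V=v_k^\iota(\tau_1)$. For $\tau\le\tau_1$, (16), the induction hypothesis and (15) give
$$\Gamma_S(\tau,V,\mu)\le(x_k+y_k+\hat y_k)\,(v_k^\iota(\tau)-V)\le0.$$
Hence $V_S(\tau_1)\le v_k^\iota(\tau_1)$.

(iv) For the lower estimate, let $0<\tau_0<\tau_1$ and $\epsilon>0$. Let $t$ attain the maximum in (15) at $\tau_0$. We define $\mu\in C_S$ without early actions by $x_k=t$, $y_k+\hat y_k=1-t$ and
$$g_i=\omega_k\Lambda^i(t)\ \text{ for }1\le i\le i(k,\iota),\qquad g_i=0\ \text{ for }i>i(k,\iota).$$
The rate $\hat y_k$ and the slack rates are determined by (14). This is admissible. Indeed, $\hat y_k=0$ if $\iota=0$, and $\hat y_k=4^{-m}\Lambda^m(t)\le1-t$ if $\iota=1$, because $\Lambda^m(t)\le2^m(1-t)$.

For small $\delta$, the values of the two successor states on $[\tau_0,\tau_1]$ are at least their limits at $\tau_0$ minus $\epsilon$. This follows from the induction hypothesis and monotonicity in $\tau$. Suppose that $V_S(\tau_1)\le v_k^\iota(\tau_0)-2\epsilon$. Then $\Gamma_S(\tau,V_S(\tau),\mu)\ge\epsilon$ on $[\tau_0,\tau_1]$. Optimizing over the positive multiples of $\mu$ in (12) gives
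$$V_S'\ge\frac{\epsilon^2}{2\delta|\mu|^2}\qquad\text{on }[\tau_0,\tau_1],$$
which contradicts (i) for small $\delta$. Letting $\epsilon\to0$ and $\tau_0\uparrow\tau_1$ completes the proof. □

**Lemma 5** (Oscillation) *We have $v_\ell^1-v_\ell^0=2\omega_{\ell+1}\theta_\ell$ for a function $\theta_\ell$ with the following property. There are times $0<\tau_0<\dots<\tau_{2^{\ell m}}$ such that $\theta_\ell(\tau_i)<\frac12$ for even $i$ and $\theta_\ell(\tau_i)>\frac12$ for odd $i$.*

*Proof* Consider the continuous function
$$\Phi(\theta)=4^m\Big(\operatorname{dist}(\theta,2^{1-m}\mathbb Z)^2-\operatorname{dist}(\theta,2^{-m}\mathbb Z)^2\Big).$$
It maps $[0,1]$ into $[0,1]$. It equals $0$ at the even multiples of $2^{-m}$ and $1$ at the odd ones. Put $\theta_0=\tau/(1+\tau)$ and $\theta_k=\Phi(\theta_{k-1})$.

We claim that $v_k^1-v_k^0=2\omega_{k+1}\theta_k$ for $k\le\ell$. This holds for $k=0$. Assume it for $k-1$ and write $\theta=\theta_{k-1}$ and $i=m-1+\iota$. The expression in (15) equals
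$$6+v^0_{k-1}+\omega_k\big(I_i(t)+2\theta t+1-t\big).$$
It is maximal at a grid point of $I_i$, and at grid points the bracket equals $1+\theta^2-(t-\theta)^2$. Hence
$$v_k^\iota=6+v_{k-1}^0+\omega_k\Big(1+\theta^2-\operatorname{dist}(\theta,2^{-i}\mathbb Z)^2\Big).$$
Subtraction gives $v_k^1-v_k^0=4^{-m}\omega_k\Phi(\theta)=2\omega_{k+1}\theta_k$.

While a continuous function moves from $0$ to $1$, or back, it passes through all multiples of $2^{-m}$ in order. By induction, the iterate $\Phi^\ell$ takes the values $0,1,0,\dots$ at $2^{\ell m}+1$ increasing points of $[0,1]$. We move the first and the last point slightly into $(0,1)$ and use that $\theta_0$ increases from $0$ to $1$. □

We can now state and prove the main result.

**Theorem 3** (Superexponentially many switches) *Let $\ell,m\ge1$ and $n\ge5\ell+3m+5$. Let $T,r,\gamma$, the stress size $\kappa\in(0,1)$ and $\epsilon_0>0$ be given. There is a market with $n$ stocks and the stresses (9), whose Merton portfolio has positive entries with sum less than one, with the following properties. For two of the stresses, $a_0$ and $a_1$, and for times $T>t_0>\dots>t_{2^{\ell m}}>0$,*

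1. *$\mathcal B(t_i)\cap\{a_0,a_1\}=\{a_{i\bmod2}\}$, and the multiplier of $a_{i\bmod2}$ at $t_i$ is positive,*
2. *$|\operatorname{corr}(t_i,t_{i+1})|<\epsilon_0$ for $0\le i<2^{\ell m}$.*

*Both properties persist under sufficiently small changes of $b$, $\sigma$ and the stresses. In particular, for $n\ge15$,*
$$K(n)\ \ge\ 2^{\lfloor(n-5)/10\rfloor\,\lfloor(n-5)/6\rfloor}\ =\ 2^{n^2/60-O(n)}.$$

*Proof* We check the hypotheses of Proposition 3 for $a_0=y_{\ell+1}$, $a_1=x_{\ell+1}$ and the times $\tau_i$ of Lemma 5. These two actions have the same requirement and zero columns in $A$.

By (15), $v^0_{\ell+1}=6+v_\ell^0+\omega_{\ell+1}\max\{1,2\theta_\ell\}$. Let $\delta\to0$. By Lemma 4, the gains in state $J$ at $V=V_J(\tau_i)$ satisfy
$$\operatorname{gain}(a_0)\to-\omega_{\ell+1}\big(2\theta_\ell(\tau_i)-1\big)^+,\qquad\operatorname{gain}(a_1)\to-\omega_{\ell+1}\big(1-2\theta_\ell(\tau_i)\big)^+.$$
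So we can fix $\delta>0$ such that, for all $i$, the gain of $a(i+1)$ at $\tau_i$ is negative and $V_J(\tau_i)\ge6(\ell+1)-1$.

Let $\mu$ be the maximizer in (12) in state $J$ at $\tau_i$. Setting all rates except that of $a(i)$ to zero keeps $\mu$ in $C_J$. By (16), where now $f_0=0$, this does not lower $\Gamma_J$. It strictly lowers the friction term unless those rates already vanish. Hence $\mu$ is a multiple of $\mathbf 1_{\{a(i)\}}$. The multiple is positive because $V_J'(\tau_i)>0$ by Lemma 1.

If $n>5\ell+3m+5$, we add tokens that no action requires, which does not change the values. Proposition 3 now gives the market.

Both properties follow from finitely many strict inequalities for multipliers, slacks and correlations. The stresses remain linearly independent under small changes. By (11) and Lemma 1, these quantities then depend continuously on the data, which gives the persistence.

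By the first property, $\mathcal B$ is not constant on any of the intervals $(t_{i+1},t_i)$. So there are at least $2^{\ell m}$ switches. The bound on $K(n)$ follows with $\ell=\lfloor(n-5)/10\rfloor$ and $m=\lfloor(n-5)/6\rfloor$. □

**Remark 1** (*Consequence for verification theorems*) In the market of Theorem 3, the optimal strategy before the first stress and its multipliers are unique. Consider any description of this strategy as in [9, Theorem 3], where on each time interval a fixed set of binding stresses carries all non-zero multipliers. That set must contain $a_0$ at the even times $t_i$ and must not contain it at the odd ones. Every such description therefore has more than $2^{\ell m}$ intervals.

**Remark 2** (*Scope of the examples*) The covariance matrices arise from successive limits, and we do not control their condition numbers. In Proposition 2 the correlations are small, but the volatilities differ widely. The examples limit what can be proved under the assumptions of [9], and they say nothing about calibrated markets. They also concern the exact optimum. We make no claim about the utility that is lost by ignoring some of the switches.

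## 7 Conclusion

We have studied how many pieces the worst-case optimal strategy of [9] can have. Proportional stresses need one piece. In general the number of switches is bounded in terms of $n$ alone, and
$$2^{n^2/60-O(n)}\le K(n)\le2^{O(4^n)}.$$
The upper bound removes the need to assume a finite partition in the verification theorem. The lower bound shows that a piecewise description for $n$ stresses can be longer than any polynomial in the number of equations of the recursion, even if each stress affects a single stock.

The gap between the two bounds remains open. We also do not know the exact value of $K(2)$, or whether exponentially many switches are possible for a fixed number $d\ge2$ of stocks.
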